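# A NOTE ON THE BEST POSSIBLE ACCURACY OF BLUM'S ESTIMATES OF A DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

**1. Statement of the problem.** Let $Q=[0,1]^d$, with the maximum norm $|x|$, be divided into $m^d$ closed cubical cells $K$ of side $h=1/m$. Let $f_1,\dots,f_N$ be continuous real functions on $Q$, let $F$ be a probability distribution on $Q$, and put $a_i=\int f_i\,dF$. Blum [3] estimates $F$ from the $a_i$ by solving

$$H_K\ge0,\qquad \sum_K H_K=1,\qquad \sum_K H_K\min_K f_i\le a_i\le\sum_K H_K\max_K f_i\quad(1\le i\le N).\tag{1.1}$$

Solutions always exist. The estimate $F_H$ has mass $H_K$ at the upper vertex of $K$. Blum takes $d=1$ and $N=m$. He shows that the estimates converge weakly to $F$ if the sequence $f_i$ is fundamental, that is, has dense span in $C(Q)$. His argument works in every dimension, but gives no rate.

We ask how accurate the method is when the functions are chosen as well as possible. For $1\le p\le\infty$ let $W_p(F,G)$ be the least $L^p$ norm of $|x-y|$ over all couplings of $F$ and $G$. Put

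$$e_p=e_p(m;f_1,\dots,f_N)=\sup W_p(F,F_H),$$

where the supremum is over all $F$ and all solutions of (1.1). Thus $e_p$ is a worst-case error, and the worst $F$ may depend on $m$ and on the functions. We shall prove that, for all $m\ge2$ and $N\ge16$,

$$\inf_{f_1,\dots,f_N}e_p\asymp N^{-1/d}+h+\Delta_p,\tag{1.2}$$

where $\Delta_p=0$ if $d=1$, while for $d\ge2$

$$\Delta_p=\begin{cases}h\log m/\log\log N,&p=1,\\ h^{1/p}(\log N)^{-(1-1/p)/(d-1)},&1<p\le d,\\ h^{1/p}(\log N)^{-1/d},&d\le p\le\infty.\end{cases}\tag{1.3}$$

The implied constants, and the positive constants $c,C$ below, depend only on $d$ and $p$. A single fundamental sequence attains (1.2) for all $m$, $N$ and $p$.

On an interval, then, $n$ cells and $n$ functions locate $F$ to within a few cells. On a square no choice of $n$ functions does so. The cells have side $n^{-1/2}$, but the best errors for $p=1,2,\infty$ have the orders

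$$n^{-1/2}\frac{\log n}{\log\log n},\qquad n^{-1/4}(\log n)^{-1/2},\qquad(\log n)^{-1/2}.$$

Blum and Susarla [4] applied such systems to mixing distributions. Bounds for transportation distances in terms of moments are known for powers [8], Chebyshev polynomials [9] and interpolation functions [11]. They concern particular functions, matched exactly or to a prescribed tolerance. In (1.1) the tolerance depends on both $f_i$ and $H$, and we know of no earlier result on the best choice of functions.

The closest lower bounds concern embeddings of $W_1$ over a grid into $L^1$. Naor and Schechtman [10] proved a loss of order at least $\sqrt{\log m}$, and the sharp order $\log m$ was found in [5; 6]. Our construction also yields a bound for embeddings into $\ell^1$-sums of $k$-dimensional spaces (§5). For $k$ large compared with $(\log\log m)^2$, it improves the bound obtained from [5] by John's theorem.

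Several ideas are borrowed. The reduction to level sets is used in [5; 6], and Lemma 3 is modelled on the recursive diamond and Laakso graphs treated in [5]. Lemma 4 adapts the randomly shifted grids of Indyk [7]. The counting of adaptive dyadic partitions goes back to Birman and Solomyak [2], and the count of exceptional levels in §4 is of the kind used for Sard's theorem.

**2. Limits to the accuracy.** In this section we prove

THEOREM 1. *For $d\ge1$, $1\le p\le\infty$, $m\ge2$, $N\ge16$ and any continuous $f_1,\dots,f_N$, we have $e_p\ge c(N^{-1/d}+h+\Delta_p)$.*

Taking $F=\delta_0$, with $H$ concentrated on the cell containing $0$, gives $e_p\ge h$. Next choose $N+2$ points at mutual distances at least $cN^{-1/d}$. They carry a nonzero signed measure annihilating $1,f_1,\dots,f_N$. Its normalized positive and negative parts give the same system (1.1) and are at distance at least $cN^{-1/d}$. Hence $e_p\ge cN^{-1/d}$.

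It remains to obtain $\Delta_p$ for $d\ge2$. In the constructions of this section we use $h$ as the unit of length, also in $W_p$, so that the vertices of the cells form the lattice $\{0,\dots,m\}^d$. The number $e_p$ keeps its original meaning.

The letter $w$ denotes nonnegative weights on the unit edges, with sum $\|w\|$, and $w(\partial S)$ is the weight of the edges with exactly one end in $S$. The letter $\sigma$ denotes a signed measure on the vertices, of total mass zero and total variation $\|\sigma\|$. If

$$|\sigma(S)|\le w(\partial S)\tag{2.1}$$

for all level sets $S=\{f>t\}$ of a function $f$, then integration in $t$ gives

$$\Big|\int f\,d\sigma\Big|\le\sum_{xy}w_{xy}|f(x)-f(y)|.\tag{2.2}$$

LEMMA 1. *Let $\sigma\ne0$, and let (2.1) hold for all level sets of $f_1,\dots,f_N$. Put*

$$Z=2\|w\|+\tfrac12\|\sigma\|,\qquad F_\pm=Z^{-1}\Big(\sigma^\pm+\sum_{xy}w_{xy}(\delta_x+\delta_y)\Big).$$

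*Then $hW_p(F_+,F_-)\le2e_p$.*

PROOF. Define $H$ by giving mass $2w_{xy}/Z$ to a cell containing the edge $xy$, and mass $\sigma^-(\{x\})/Z$ to a cell containing $x$. If $x,y\in K$, then $2\max_Kf\ge f(x)+f(y)+|f(x)-f(y)|$. So (2.2) gives, for $f=\pm f_i$,

$$\sum_K H_K\max_Kf\ge\int f\,dF_-+Z^{-1}\int f\,d\sigma=\int f\,dF_+.$$

Thus $H$ solves (1.1) for $F_+$. As $F_H$ arises from $F_-$ by moving mass within cells, $hW_p(F_+,F_-)\le e_p+h\le2e_p$. ∎

LEMMA 2. *If $d\ge2$ and $1<p\le\infty$, then $e_p\ge c\Delta_p$.*

PROOF. Let $k\le m$ be a positive multiple of 4, put $s=\lfloor m/k\rfloor$, and consider the coarse lattice $s\{0,\dots,k\}^d$. Suppose that we have $q$ coarse paths from a vertex $u$ to a vertex $v$, each of length at most $Cm$. Suppose also that each path is the union of two sets of coarse edges, called its halves, which may overlap. Select one half of each path by independent fair coins. Let $w$ be $4/q$ times the sum of the indicators of the selected halves, and let $\sigma=\delta_v-\delta_u$. Then $Z\le Cm$.

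A set separating $u$ from $v$ separates the ends of some coarse edge on every path. By Hoeffding's inequality, at least $q/4$ of these $q$ edges lie in the selected half of their path, except with probability $e^{-q/8}$. In that case (2.1) holds. This argument involves only the trace of the set on the coarse lattice, and the level sets have at most $N(k+1)^d$ nonempty traces. So Lemma 1 applies to some selection, provided that

$$q>8\log\big(N(k+1)^d\big).\tag{2.3}$$

Suppose first that $p\le d$. Take $u=0$ and $v=(ks,0,\dots,0)$. For each of the $q=(k+1)^{d-1}$ coarse lines parallel to the first axis, go from $u$ to the line within the face $x_1=0$, follow the line, and go to $v$ within the face $x_1=ks$. Both halves contain the portions in the faces. One contains the even edges of the line and the other the odd edges. We can satisfy (2.3) with $k\asymp(\log N)^{1/(d-1)}$.

The components of the selected graph are at mutual distances at least $s$, and $x_1$ varies by at most $s$ on each. Let $g(x)$ be the minimum of $x_1$ on the component of $x$. Then $|g(x)-g(y)|\le2s^{1-p}|x-y|^p$ on the graph, and $g(v)-g(u)\ge(k-1)s$. Hence $W_p^p(F_+,F_-)\ge cs^{p-1}$, and $e_p\ge ch^{1/p}k^{-(1-1/p)}$.

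Suppose next that $p\ge d$. In coarse coordinates define two disjoint combs,

$$\{x_2=0\}\cup\{x_1\equiv0\ (\mathrm{mod}\ 4),\ x_2<k\},\qquad\{x_2=k\}\cup\{x_1\equiv2\ (\mathrm{mod}\ 4),\ x_2>0\}.$$

Take $u$ in the first and $v$ in the second. There are $q\ge ck^d$ vertices with $x_1$ odd and $0<x_2<k$, and each has a neighbour in both combs. For each such vertex, let one half of the path join it to $u$ through the first comb, and the other half join it to $v$ through the second. We can satisfy (2.3) with $k\asymp(\log N)^{1/d}$.

For every selection, $u$ and $v$ lie in different components. Mass $1/Z$ must therefore travel a distance at least $s$, and $e_p\ge ch^{1/p}/k$.

If in either case the required $k$ exceeds $m$, then $\Delta_p\le Ch\le Ce_p$. ∎

For $p=1$ we iterate a planar version of the first construction. Random signs allow the same weights to serve at all scales.

LEMMA 3. *Let $L\ge1$ and $k\ge0$ be integers and let $\Lambda\ge1$. Put $q=\lceil8\Lambda L^2\rceil$, $b=4qL$, $\ell=b^k$ and $\tau=\delta_{(0,0)}-\delta_{(\ell,0)}$. There are random $w,\sigma$ on $\{0,\dots,\ell\}^2$, and a random 1-Lipschitz function $g$ on the plane vanishing outside $[-\ell/8,9\ell/8]^2$, such that always*

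$$\|w\|\le(1+3k/L)\ell,\qquad\|\sigma\|\le\ell-1,\qquad\int g\,d\sigma=k\ell/64.\tag{2.4}$$

*Moreover, for each fixed $S\subset\mathbb Z^2$, except with probability at most $\ell^2e^{-\Lambda}$,*

$$\max\big(|\sigma(S)|,|\tau(S)|\big)\le w(\partial S).\tag{2.5}$$

PROOF. For $k=0$ give weight 1 to the edge from $(0,0)$ to $(1,0)$, and take $\sigma=0$ and $g=0$.

For $k\ge1$ put $s=\ell/b$. Divide each of the rows $[0,\ell]\times\{2js\}$, $1\le j\le q$, into $b$ segments of length $s$. On the square above each segment place an independent translated copy of the preceding construction. In each row select either the even or the odd segments by a fair coin, and let $w_j,\sigma_j,g_j$ be the sums of the selected copies in row $j$. Let $\varepsilon_j$ be fair random signs. All these choices are independent.

Let $w'$ give weight 1 to the edges of the two vertical segments $\{0,\ell\}\times[0,2qs]$, and weight $2/L$ to those of $[0,\ell]\times\{0\}$. Set

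$$w=w'+\frac2q\sum_jw_j,\qquad\sigma=\tau+\frac2q\sum_j\varepsilon_j\sigma_j.$$

There are $qb/2$ selected copies and $\|w'\|=3\ell/L$, so the first two parts of (2.4) follow.

The centres $z$ of the selected squares are at least $2s$ apart. Choose $(3/s)$-Lipschitz functions $0\le\zeta_z\le1$, equal to 1 for $|x-z|\le5s/8$ and to 0 for $|x-z|\ge s$. Put

$$G_0(x)=(\ell/16-|x|)_+,\qquad G=\frac14\Big(G_0+\sum_z\zeta_z\,\big(G_0(z)-G_0\big)\Big),\qquad g=G+\sum_j\varepsilon_jg_j.$$

The function $G$ is 1-Lipschitz, and it vanishes for $|x|\ge\ell/8$ because $b\ge32$. It is constant on each of the disjoint squares $|x-z|\le5s/8$, which support the selected copies. Thus $g$ is 1-Lipschitz and has the required support. Each copy of $\sigma$ has total mass zero, so

$$\int g\,d\sigma=G(0)+\frac2q\sum_j\int g_j\,d\sigma_j=\frac{\ell}{64}+\frac{b(k-1)s}{64}=\frac{k\ell}{64}.$$

Now fix $S$. Condition on the $qb$ copies, and suppose that each satisfies its own version of (2.5). Then $t_j=w_j(\partial S)\ge|\sigma_j(S)|$. This proves (2.5) if $\tau(S)=0$, or if $S$ cuts an edge of the two vertical segments.

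Otherwise $S$ separates the ends of every row. In each row fix a segment whose ends it separates, and let $\xi_j$ be the indicator that this segment is selected. Then $t_j\ge\xi_j$. If $x_j$ is the point of $[-\xi_j,\xi_j]$ nearest to $\sigma_j(S)$, we have $|\sigma_j(S)-x_j|\le t_j-\xi_j$. Apply Hoeffding's inequality first to the coins and then to the signs. Except with probability $3e^{-q/(8L^2)}\le3e^{-\Lambda}$,

$$\frac2q\sum_j\xi_j\ge1-\frac1L,\qquad\Big|\frac2q\sum_j\varepsilon_jx_j\Big|\le\frac1L.$$

Both $|\sigma(S)|$ and $|\tau(S)|$ are then at most

$$1+\frac1L+\frac2q\sum_j(t_j-\xi_j)\le\frac2L+\frac2q\sum_jt_j\le w(\partial S).$$

The last step holds because $S$ cuts the bottom segment. The total probability of failure is at most $(qbs^2+3)e^{-\Lambda}\le\ell^2e^{-\Lambda}$. ∎

We can now finish the proof of Theorem 1. If $N<m$, then $\Delta_1\le Cm^{-1/2}\le CN^{-1/d}$. If $N\ge m$, take $\Lambda=6\log N$ and $k=L=\lfloor c\log m/\log\log N\rfloor$. We may suppose $L\ge1$, since otherwise $\Delta_1\le Ch$. As $b\le C\Lambda^4$, a small $c$ ensures that $\ell\le m$.

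Place the construction in a two-dimensional face of the cube. The level sets have at most $N(m+1)^2$ nonempty traces on its vertices, and $N(m+1)^2m^2e^{-\Lambda}<1$. So Lemma 1 applies to some outcome. By (2.4), $Z\le9\ell$ and $W_1(F_+,F_-)\ge L/576$. Hence $e_1\ge c\Delta_1$. ∎

**3. Construction of the functions.** Let $\lambda$ be a positive integer, and let $r=2^{-T}$ with $T\in\{0,\dots,\lambda\}$. Put $V=Q\cap r\mathbb Z^d$. For a function $u$ on $V$ let

$$Iu(x)=\sum_{z\in V}u(z)\prod_{i=1}^d\big(1-|x_i-z_i|/r\big)_+$$

be its multilinear interpolant. For a set $U$ put $f_U=I1_U$. On $Q$ this function has values in $[0,1]$ and is $(d/r)$-Lipschitz.

If $d=1$, let $\mathcal F_\lambda$ consist of the functions $f_{[z,1]}$, $z\in V$, with $r=2^{-\lambda}$.

Let $d\ge2$. For a *shift* $\theta\in\{0,r,\dots,1-r\}$ put $\Omega=[-\theta,2-\theta)^d$. The *dyadic cubes* are $\Omega$ and the half-open cubes of side at least $r$ obtained from it by repeated bisection. The side of $R$ is written $\ell(R)$. A set $U$ *splits* a set $P$ if $P$ meets both $U$ and its complement.

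Put $\gamma=2^{-d-2}$. A union $U$ of dyadic cubes is *simple* if it lies in a dyadic cube $R$, of side $2^{j-\lambda}$ say, and splits at most $1+\gamma j$ of the dyadic cubes contained in $R$. Let $\mathcal F_\lambda$ consist of the $f_U$ with $U$ simple, for all $r$ and all shifts.

To count these functions, fix $j$. There are at most $j+1$ values of $r$. For each, the grid of side $2^{j-\lambda}$ has at most $2^j$ positions, and at most $C2^{(\lambda-j)d}$ of its cubes meet $Q$. A simple set in $R$ is determined by marking $R$, and successively every child of a split cube, as inside, outside or split. This allows at most $3^{1+2^d(1+\gamma j)}\le C2^{j/2}$ sets. Hence

$$|\mathcal F_\lambda|\le C2^{\lambda d}\sum_{j\ge0}(j+1)2^{(3/2-d)j}\le C2^{\lambda d}.\tag{3.1}$$

Form a sequence $f_i$ by listing $\mathcal F_1,\mathcal F_2,\dots$ in turn. Its span contains all the interpolants $Iu$, so it is fundamental.

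THEOREM 2. *For this sequence, which depends only on $d$, we have*

$$e_p(m;f_1,\dots,f_N)\le C(N^{-1/d}+h+\Delta_p)$$

*for all $m\ge2$, $N\ge16$ and $1\le p\le\infty$.*

**4. Proof of Theorem 2.** Since $W_p\le1$, we may assume that $m$ and $N$ are large. The first $N$ functions include $\mathcal F_\lambda$ for some $\lambda$ with $2^{-\lambda}\asymp N^{-1/d}$. Fix $F$ and a solution $H$.

If $d=1$, apply (1.1) to $f_{[z,1]}$, where $r=2^{-\lambda}$ and $z\le x<z+r$. We obtain $F[x,1]\le F_H[x-2r,1]$ and $F_H[x+h,1]\le F[x-2r,1]$. The monotone coupling then gives $W_\infty(F,F_H)\le2r+h$, as required.

From now on $d\ge2$, and $r=2^{-T}$ is the least power of 2 not below $\max(h,2^{-\lambda})$. If $y$ is the upper vertex of the cell $K$, write $f^*(y)=\max_Kf$ and $V_y=\{z\in V:|z-y|<2r\}$. The set $V_y$ has at most $4^d$ points and diameter at most $3r$. The function $f_U$ is constant on $K$ unless $U$ splits $V_y$, so

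$$0\le f_U^*(y)-f_U(y)\le\frac{dh}{r}\,1\{U\text{ splits }V_y\}.\tag{4.1}$$

Put

$$D(U)=\int f_U\,dF-\int f_U^*\,dF_H.$$

By (1.1), $D(U)\le0$ when $U$ is simple.

Let $X_\ell(y)$ be the indicator that $V_y$ meets two dyadic cubes of side $\ell$. Writing $\mathbb E$ for the average over shifts, we have

$$\mathbb EX_\ell(y)\le3dr/\ell.\tag{4.2}$$

LEMMA 4. *Theorem 2 holds for $p=1$ and for $p=\infty$.*

PROOF. Let $\nu(j)\ge1$ be the largest integer $\nu$ with $1+2^d+\dots+2^{(\nu-1)d}\le1+\gamma j$. It is nondecreasing, and $\nu(j)\ge c\log(j+2)$. Define sides $2=\ell_0>\dots>\ell_J=r$ by descending $\nu(j)$ generations from the side $2^{j-\lambda}$, the last step being shortened if necessary. Then

$$J\le1+\sum_{j=\lambda-T+1}^{\lambda+1}\frac1{\nu(j)}\le1+\frac{T+1}{\lambda+1}\sum_{j=1}^{\lambda+1}\frac1{\nu(j)}\le1+\frac{C\log m}{\log\lambda}.$$

Let $g$ be 1-Lipschitz on $\mathbb R^d$. Let $g_k$ equal, on each dyadic cube of side $\ell_k$, the value of $g$ at its lower corner. For such a cube $R$, with $k<J$, put $u_R=(g_{k+1}-g_k+\ell_k)1_R$. Then $0\le u_R\le2\ell_k$, and the sets $\{u_R>t\}$, $t>0$, are simple. Integrating (4.1) over these sets gives

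$$\int Iu_R\,d(F-F_H)\le\frac{dh}r\int\operatorname{osc}_{V_y}u_R\;dF_H(y).$$

The sum of these oscillations over the cubes of side $\ell_k$ is at most $C\ell_k$ if $X_{\ell_k}(y)=1$, and at most $C\ell_{k+1}X_{\ell_{k+1}}(y)$ otherwise. By (4.2) its average is at most $Cr$. The sum of all the $Iu_R$ differs from $Ig$ by a constant, and $|Ig-g|\le r$ on $Q$. Hence $\int g\,d(F-F_H)\le2r+ChJ$. The supremum of the left side over $g$ is $W_1(F,F_H)$, and this settles $p=1$.

For $p=\infty$, choose a dyadic side $\ell$ with $r\le\ell\le C(r+\lambda^{-1/d})$ such that at most $\gamma\lambda$ dyadic cubes have a larger side. Every union of cubes of side $\ell$ is then simple. Given a closed set $A\subset Q$, let $U$ be the union of those within distance $r$ of $A$. From $D(U)\le0$ we get $F(A)\le F_H\{y:\operatorname{dist}(y,A)\le4\ell\}$. By Strassen's theorem, this inequality for all closed $A$ implies $W_\infty(F,F_H)\le4\ell$. ∎

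Now let $1<p<\infty$. Let $\eta$ be the least power of 2 not below $\max(4r,\lambda^{-1/(d-1)})$. As $m$ and $N$ are large, $2^{-\lambda/2}\le\eta\le1$. For a dyadic cube $R$ of side at least $2r$ put

$$\pi(R)=4^d\,\frac{dh}r\,F_H\{y:\text{some child of }R\text{ splits }V_y\}.$$

This will bound the cost of cutting a set along the children of $R$. By (4.2),

$$\mathbb E\sum_{\ell(R)=\ell}\pi(R)\le Ch/\ell.\tag{4.3}$$

Call $R$ *heavy* for $U$ if $U$ splits more than $\gamma\lambda/2$ of the dyadic cubes contained in $R$.

LEMMA 5. *If $U$ is the disjoint union of finitely many sets $U_i$, then*

$$D(U)\le\sum_iD(U_i)+4^d\,\frac{dh}r\,F_H\{y:V_y\text{ meets two of the }U_i\}.\tag{4.4}$$

*If $U$ is a union of dyadic cubes of side $\eta$, then $D(U)\le\sum\pi(R)$, summed over the cubes heavy for $U$.*

PROOF. The difference $\sum_if_{U_i}^*(y)-f_U^*(y)$ vanishes if $V_y$ meets at most one $U_i$. By (4.1) it never exceeds $4^ddh/r$. This proves (4.4).

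For the second assertion, cut $U$ by the maximal cubes that are not heavy. These partition $\Omega$ and have side at least $\eta\ge2^{-\lambda/2}$, so the pieces are simple. If there is more than one such cube, each has a heavy parent. Now apply (4.4). ∎

By Kantorovich duality, $W_p^p(F,F_H)$ is the supremum of $\int\varphi\,dF-\int\psi\,dF_H$ over continuous functions on $Q$ with $\varphi(x)-\psi(y)\le|x-y|^p$. Fix such a pair, and put

$$A_t=\{\varphi>t\},\qquad B_t=\{\psi+(6r)^p\le t\}.$$

These sets are at distance at least $6r$. Moreover,

$$\text{a set of diameter }\rho\text{ meets both }A_t\text{ and }B_t\text{ only for a set of }t\text{ of measure at most }\rho^p.\tag{4.5}$$

We have

$$\int\varphi\,dF-\int\psi\,dF_H\le(6r)^p+\int\big[F(A_t)-F_H(Q\setminus B_t)\big]\,dt.\tag{4.6}$$

Here and below $t$ ranges over the values for which both sets are nonempty, since the integrand is nonpositive elsewhere.

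Fix a shift. Say that a dyadic cube $P$ is *near* a set if its distance from that set is at most $2\ell(P)$. Call $P$ *mixed* if it is near both $A_t$ and $B_t$. The cube $\Omega$ is mixed, parents of mixed cubes are mixed, and cubes of side $r$ are not mixed. By (4.5), $P$ is mixed for a set of $t$ of measure at most $(5\ell(P))^p$.

Let $U_t$ be the union of those maximal unmixed cubes that are near $A_t$. Then $f_{U_t}=1$ on $A_t$, and $f^*_{U_t}(y)=0$ for upper vertices $y\in B_t$. Let $U_t'$ be the union of those among these cubes that have side at least $\eta$. Each remaining cube is simple and has a mixed parent of side at most $\eta$. So (4.4) gives

$$F(A_t)-F_H(Q\setminus B_t)\le D(U_t)\le D(U'_t)+\sum_{R\text{ mixed},\ \ell(R)\le\eta}\pi(R).\tag{4.7}$$

Note that $U_t'$ splits only mixed cubes of side greater than $\eta$.

LEMMA 6. *Put $\kappa=\eta^{p-1}+\lambda^{-p/d}$. There are integers $n_t(R)\ge0$ such that*

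$$D(U_t')\le\sum_Rn_t(R)\pi(R),\qquad\int n_t(R)\,dt\le C\kappa\,\ell(R)^{\min(p,d)}.$$

PROOF. Write $\ell=\ell(R)$. If $p\ne d$, let $n_t(R)$ be the indicator that $R$ is heavy for $U_t'$. The first inequality is then Lemma 5. For a suitable $C_0$, at most $\gamma\lambda/4$ dyadic cubes in $R$ have side above $C_0\ell\lambda^{-1/d}$. A heavy $R$ therefore contains at least $\gamma\lambda/4$ mixed cubes with sides $\rho$ in the range $\eta<\rho\le C_0\ell\lambda^{-1/d}$. Summing over the powers of 2 in this range, we find

$$\int n_t(R)\,dt\le\frac C\lambda\sum_\rho(\ell/\rho)^d\rho^p.$$

For $p<d$ this is at most $C\ell^d\eta^{p-d}/\lambda\le C\ell^d\eta^{p-1}$. For $p>d$ it is at most $C\ell^p\lambda^{-p/d}$.

For $p=d$ this sum would lose a logarithm. We avoid the loss by treating the components of the boundary separately.

*Decomposition.* Let $\Gamma=\overline{U_t'}\cap\overline{\Omega\setminus U_t'}$. It is a union of closed faces of the grid of side $\eta$, so its components $\Gamma_i$ are at least $\eta$ apart. In the interior of $\Omega$, restrict the distributional gradient of $1_{U_t'}$ to $\Gamma_i$. The result is locally a gradient, and hence, by convexity, the gradient of a function $u_i$.

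On the connected $\eta/2$-neighbourhood of $\Gamma_i$ the difference $u_i-1_{U_t'}$ is constant, and we normalize it to be zero. Off $\Gamma_i$ the function $u_i$ is locally constant. Thus $u_i$ is the indicator of a union $S_i$ of cubes of side $\eta$, with relative boundary $\Gamma_i$, and $1_{U_t'}-\sum_i1_{S_i}$ is constant.

Since $\eta>3r$, no $V_y$ is split by two of the $S_i$. So on each cell at most one $f_{S_i}$ is nonconstant, and $D(U_t')=\sum_iD(S_i)$. Let $n_t(R)$ be the number of $i$ for which $R$ is heavy for $S_i$. The first inequality again follows from Lemma 5.

*The cubes along the boundary.* By *leaves* we mean the maximal unmixed cubes of side at least $\eta$, together with the mixed cubes of side $\eta$. They partition $\Omega$. Put

$$\alpha_t(x)=\eta+\operatorname{dist}(x,A_t),\qquad\beta_t(x)=\eta+\operatorname{dist}(x,B_t).$$

A leaf $Y$ has a mixed parent, and is either unmixed or of side $\eta$. Therefore

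$$\ell(Y)\le\max(\alpha_t,\beta_t)\le7\ell(Y)\quad\text{on }\overline Y.\tag{4.8}$$

So touching leaves have comparable sides, and each leaf touches at most $C$ others. Now $\Gamma$ is the union of the convex sets $\overline Y\cap\overline{Y'}$, over leaves $Y$ inside and $Y'$ outside $U_t'$. Hence the closure of a leaf meets at most $C$ of the $\Gamma_i$. On such an intersection $\beta_t\ge\ell(Y)$ and $\alpha_t\ge\ell(Y')$, so $\min(\alpha_t,\beta_t)\ge\max(\alpha_t,\beta_t)/7$ on $\Gamma$.

Let $\mathcal Y_t$ be the set of leaves whose closures meet $\Gamma$. Since $\alpha_t$ and $\beta_t$ are 1-Lipschitz, each $Y\in\mathcal Y_t$ has a subset of volume at least $(\ell(Y)/14)^d$ on which

$$\ell(Y)/14\le\alpha_t,\beta_t\le7\ell(Y).\tag{4.9}$$

Fix $x$, and consider the values of $t$ for which (4.9) holds at $x$, with $Y$ the leaf containing $x$. The function $\alpha_t(x)$ is nondecreasing in $t$, while $\beta_t(x)$ is nonincreasing. So all the sides $\ell(Y)$ that occur agree within a factor 98. By (4.5) with $p=d$, the integral of $\ell(Y)^{-d}$ over these $t$ is at most $C$. Integrating in $x$ over the concentric enlargement $13R$, we obtain

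$$\int\#\{Y\in\mathcal Y_t:Y\subset13R\}\,dt\le C\ell^d.\tag{4.10}$$

*The split cubes.* Let $P\subset R$ be a dyadic cube of side $\rho$ that is split by $S_i$. Its interior contains a point $x$ of $\Gamma_i$. Hence $U_t'$ splits $P$, so that $P$ is mixed and $\rho>\eta$. Call the pair $(i,P)$ *small* if $2\rho<\operatorname{diam}\Gamma_i$. For each $i$ at most $C\log(2/\eta)\le\gamma\lambda/4$ pairs are not small, since $\eta\ge1/\lambda$ and $\lambda$ is large. So there are at least $n_t(R)\gamma\lambda/4$ small pairs.

For a small pair, follow a path in $\Gamma_i$ from $x$ until it first reaches distance $\rho$ from $x$. Along it $\alpha_t,\beta_t\le5\rho$. By (4.8), the leaves whose closures meet the path have side at most $5\rho$, and so lie in $13R$. Their closures cover the path, so $\sum_Y\ell(Y)/\rho\ge1$.

Add these inequalities over all small pairs. A given $Y$ occurs for at most $C$ values of $i$, and for at most $C$ cubes $P$ of each side $\rho\ge\ell(Y)/5$. Its total contribution is thus bounded by a geometric series, and

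$$n_t(R)\le C\lambda^{-1}\#\{Y\in\mathcal Y_t:Y\subset13R\}.$$

Together with (4.10), this proves the lemma. ∎

Combining (4.6), (4.7) and Lemma 6, we have for every shift

$$\int\varphi\,dF-\int\psi\,dF_H\le(6r)^p+\sum_{\ell(R)\le\eta}\big(5\ell(R)\big)^p\pi(R)+C\kappa\sum_R\ell(R)^{\min(p,d)}\pi(R).$$

Average over shifts and use (4.3). Since $\min(p,d)>1$, both sums become convergent geometric series, and

$$W_p^p(F,F_H)\le C(r^p+h\kappa)\le C\big(r^p+h\lambda^{-(p-1)/(d-1)}+h\lambda^{-p/d}\big).$$

Here $r\asymp h+N^{-1/d}$ and $\lambda\asymp\log N$. Of the last two terms, the first dominates for $p\le d$ and the second for $p\ge d$. This completes the proof of Theorem 2, and with it that of (1.2). ∎

**5. An application to embeddings.** Indyk [7] decomposed $W_1$ over the planar grid of side $m$ into a sum of norms of dimension at most $k$, with a loss of order $\log m/\log k$ for $k\le m$. The sketches of [1] rest on this decomposition. The bound of [5], combined with John's theorem, shows that any such decomposition loses at least $c\log m/\sqrt k$. Lemma 3 shows that the order $\log m/\log k$ cannot be improved when $\log m\le k\le m$.

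THEOREM 3. *Let $m\ge3$, and let $X$ be an $\ell^1$-sum of real normed spaces $X_j$ of dimension at most $k$. Suppose that $\Phi:\{0,\dots,m\}^2\to X$ satisfies*

$$W_1(F,G)\le\Big\|\int\Phi\,d(F-G)\Big\|\le M\,W_1(F,G)$$

*for all distributions $F,G$ on this grid. Then $M\ge c\log m/\log(k+\log m)$, where $c$ is absolute.*

PROOF. Put $\Lambda=C(k+\log m)$ and $L=\lfloor c\log m/\log\Lambda\rfloor$. As $M\ge1$, we may suppose $L\ge1$. Take $w,\sigma$ from the $L$th stage of Lemma 3, with $c$ so small that $\ell\le m$.

For each $j$ choose at most $5^k$ functionals of norm one on $X_j$ whose largest absolute value is everywhere at least half the norm. Their compositions with the component $\Phi_j$ have at most $5^k(m+1)^2$ nonempty level sets. Let $E$ be the number of edges of the grid. For large $C$, (2.1) holds for all these sets except with probability $1/E$. When it does, (2.2) gives

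$$\Big\|\int\Phi_j\,d\sigma\Big\|\le2\sum_{xy}w_{xy}\|\Phi_j(x)-\Phi_j(y)\|.$$

In every case the left side is at most $\ell\sum_{xy}\|\Phi_j(x)-\Phi_j(y)\|$, because $\sigma$ has total mass zero and $\|\sigma\|\le\ell$. Take expectations and sum over $j$. Since $\|\Phi(x)-\Phi(y)\|\le M$ on every edge and $\|w\|\le4\ell$, the expectation of $\|\int\Phi\,d\sigma\|$ is at most $9M\ell$. By (2.4) and the hypothesis, this norm is always at least $L\ell/64$. Thus $M\ge L/576$. ∎
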